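# The optimal convergence exponent for Lipschitz monotone Hammerstein equations in $L_p$ and other separable UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:E\to E^*$ and $K:E^*\to E$ be Lipschitz monotone maps on an infinite-dimensional real Banach space, and suppose that $u+KFu=0$ is solvable. We ask how small a deterministic method can make the residual with $N$ evaluations of $F$ and $K$, given bounds on the Lipschitz constants and on the size of a solution. In every $L_p$, $1<p<\infty$, we construct a resolvent-free method that converges strongly with residual $O(1/N)$. This order is optimal when the Lipschitz bound is large enough. In every separable UMD space, the supremum of the exponents attainable for all Lipschitz bounds is $2/r(E)$. Here $r(E)$ is the supremum of the $r\ge2$ for which the kernels of uniformly bounded *linear* monotone Hammerstein equations contain the spaces $\ell_r^n$ uniformly. For systems in $L_{p_1}\times\dots\times L_{p_m}$, the exponent is less than $1$ exactly when two of the $p_i$ are conjugate and different from $2$.

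**MSC:** 47H30; 47J25; 47H05; 46B07; 65Y20

**Keywords:** Hammerstein equation; Monotone maps; Strong convergence; Oracle complexity; Cotype; UMD spaces

## 1 Introduction

Let $E$ be a real reflexive Banach space. A map $F:E\to E^*$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in E$. Two monotone maps $F:E\to E^*$ and $K:E^*\to E$ define the *Hammerstein equation*

$$u+KFu=0. \tag{1.1}$$

This is the abstract form of many nonlinear integral equations and systems; see Brezis and Browder [4].

The composition $KF$ need not be monotone. Chidume and Zegeye [8] therefore worked with the monotone map

$$(u,v)\longmapsto(Fu-v,\ Kv+u) \tag{1.2}$$

on a product space. Its zeros are the pairs $(u,Fu)$ in which $u$ solves (1.1). Versions of Bruck's regularized iteration [5] were later applied to (1.2) in uniformly convex and uniformly smooth spaces [7, 28]. Since such iterations are slow, Chidume, Adamu and Nnakwe [6] added an inertial term. They applied the scheme

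$$w_n=z_n+\beta_n(z_n-z_{n-1}),\qquad Jz_{n+1}=Jw_n-\lambda_n(Aw_n+\theta_nJw_n) \tag{1.3}$$

with $A$ the map (1.2) and $J$ the normalized duality map, and compared its speed with that of earlier schemes numerically. Their work raises the following question.

> *How fast can (1.1) be solved by evaluating $F$ and $K$, and which property of $E$ determines the answer?*

In Hilbert spaces, Yoon and Ryu [31] obtained the residual $O(1/N)$ for Lipschitz monotone equations, and this applies to (1.2). In other geometries one uses mirror-prox and related methods [20, 29], whose exponent is $2/q$ when the modulus of convexity has power type $q$. The space $E\times E^*$ inherits the worse of the two moduli. For $E=L_p$ this gives the exponent $2/\max\{p,p'\}$, where $1/p+1/p'=1$. No theorem about general Lipschitz monotone maps on $L_p\times L_{p'}$ can give a larger exponent (Remark 1 below). We know of no earlier result that does better for (1.1) under these hypotheses.

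To state our results, let $L\ge1$ and let $\mathcal H(L)$ be the class of pairs $(F,K)$ of monotone $L$-Lipschitz maps. Let $\mathcal H(L,R)$ consist of the pairs for which (1.1) has a solution with $\|u\|^2+\|Fu\|^2\le R^2$. A *method* is a deterministic rule that knows $E$, $L$ and $R$ and evaluates $F$ or $K$ at adaptively chosen points. Only these evaluations are counted. Put

$$\varepsilon_N(E,L)=\inf\ \sup_{(F,K)\in\mathcal H(L,1)}\|u_N+KFu_N\|,$$

where the infimum is over methods that return $u_N$ after at most $N$ evaluations.

**Definition 1.1.** The space $E$ *resonates at* $r\in[2,\infty]$ if there is $\Gamma$ with the following property. For every $n$ there are monotone linear maps $S:E\to E^*$ and $T:E^*\to E$, of norm at most $\Gamma$, such that $\ker(I+TS)$ contains a subspace $\Gamma$-isomorphic to $\ell_r^n$. We write $r(E)$ for the supremum of $2$ and all such $r$.

In this paper we prove two main results.

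1. If *either* $E$ or $E^*$ has an equivalent norm with modulus of convexity of power type $s$, there is a strongly convergent method with residual $O(N^{-2/s})$ (Theorem 3.4). Thus the Hilbertian order $1/N$ holds in every $L_p$, $1<p<\infty$.

2. If $E$ is an infinite-dimensional separable UMD space, then (Theorem 3.11)

$$\sup\{a:\ \varepsilon_N(E,L)=O(N^{-a})\text{ for every }L\ge1\}=\frac2{r(E)}. \tag{1.4}$$

So the optimal exponent of the nonlinear problem is determined by the kernels of linear problems. For example, it is $2/5$ in $L_5\times L_{5/4}$, and it is $1$ in $L_5\times L_p$ for every other $p\in(1,\infty)$. The lower bounds apply to all methods, including inertial ones.

Several tools are adapted from earlier work. Our coverings are a form of the accuracy certificates in [21], and our nearest-point steps follow [17, 26]. Accumulating regularizers to obtain a small residual is an idea from convex minimization [2]; see [23] for recent non-Euclidean results on that problem. The strategy in Theorem 3.8 is modelled on Littlestone's optimal learning algorithm [18], and the UMD property was used in online learning in [12]. The adversary in Theorem 3.10 is that of [13, 22], applied to a different operator.

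## 2 Preliminaries

We write $B(z,\rho)$ for a closed ball. The constants $c,C>0$ may change from line to line. They depend only on $E$, $L$ and the exponents under discussion.

Call a space *$q$-convex* if its modulus of convexity has power type $q\ge2$. In a smooth space, $J_q$ denotes the derivative of $\|\cdot\|^q/q$, and $J=J_2$.

**Lemma 2.1** (Pisier [24]; [9, Section IV.5]; Figiel [10]; Xu [30]). *A superreflexive space $E$ has an equivalent norm for which $E$, $E^*$ and their $\ell_2$-sum are uniformly smooth and $q$-convex for some $q$. If $E$ or $E^*$ has an equivalent $s$-convex norm, that space can be made $s$-convex at the same time. In a smooth $q$-convex space there is $c_q>0$ such that*

$$\|y\|^q\ge\|x\|^q+q\langle J_qx,y-x\rangle+c_q\|y-x\|^q, \tag{2.1}$$

$$\langle J_qx-J_qy,x-y\rangle\ge c_q\|x-y\|^q. \tag{2.2}$$

**Lemma 2.2** ([1, 17]). *Let $E$ be uniformly convex and uniformly smooth, and put $\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2$. If $Jx'=Jx-h$, then*

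$$\phi(y,x')\le\phi(y,x)-2\langle h,x'-y\rangle.$$

*On bounded sets, $J^{-1}$ is uniformly continuous, and $\|x-y\|\to0$ uniformly as $\phi(y,x)\to0$.*

Let $(\epsilon_i)$ be independent random signs. For a Banach space $X$, let $\kappa_n(X)$ be the least constant such that

$$\sum_{i=1}^n\|x_i\|^2\le\kappa_n(X)^2\,\mathbb E\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|^2\qquad(x_i\in X).$$

These constants are nondecreasing in $n$, and grouping terms gives $\kappa_{mn}\le\kappa_m\kappa_n$. If $X$ has cotype $r$, then $\kappa_n(X)=O(n^{1/2-1/r})$.

**Lemma 2.3** (Maurey and Pisier [19]). *Let $X$ be infinite-dimensional, and let $q_X\in[2,\infty]$ be the infimum of its cotypes. For every $n$, $X$ contains a subspace $2$-isomorphic to $\ell_{q_X}^n$.*

**Lemma 2.4** (Figiel and Tomczak-Jaegermann [11]; Pisier [25]). *An infinite-dimensional superreflexive space contains uniformly isomorphic, uniformly complemented copies of the spaces $\ell_2^n$.*

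**Lemma 2.5** ([3, Theorem 6.42]). *A Lipschitz map from a separable Banach space into a reflexive space is Gâteaux differentiable on a dense set.*

A space is *UMD* if there is $\beta$ such that, for all finite martingale difference sequences $(d_i)$ and all fixed choices of signs,

$$\mathbb E\Big\|\sum\pm d_i\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum d_i\Big\|^2. \tag{2.3}$$

This property implies superreflexivity, passes to duals and finite products, and holds in $L_p$ for $1<p<\infty$ [15].

We use two further standard facts. A continuous, monotone, coercive map on a reflexive space has a zero. A finite-dimensional subspace of an ultraproduct lifts almost isometrically to the factors along the ultrafilter [14].

**Lemma 2.6.** *Let $U_1\supset\dots\supset U_m$ be nonempty convex subsets of $B(z,\rho)$ in a smooth $q$-convex space. Let $x_i$ be the point of $\overline{U_i}$ nearest to $z$. If $U_{i+1}\cap B(x_i,\gamma\rho)=\emptyset$ for all $i<m$, then $m\le1+c_q^{-1}\gamma^{-q}$.*

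*Proof.* We have $\langle J_q(x_i-z),x_{i+1}-x_i\rangle\ge0$ and $\|x_{i+1}-x_i\|\ge\gamma\rho$. By (2.1), $\|x_i-z\|^q$ increases by at least $c_q(\gamma\rho)^q$ at each step. It never exceeds $\rho^q$. □

## 3 Main results

We say that $E$ *has rate $a$* if for every $L\ge1$ there is $C$ with the following property. For each $R>0$, some method produces, for every pair in $\mathcal H(L,R)$, a sequence $(u_N)$ such that:

- $u_N$ is available after at most $N$ evaluations;
- $\|u_N+KFu_N\|\le CRN^{-a}$ for all $N\ge1$;
- $u_N$ converges strongly to a solution of (1.1).

This property is invariant under equivalent renorming. In Sections 3.1–3.3 we therefore use the norms of Lemma 2.1. Let $Z=E\oplus_2E^*$ and

$$A(u,v)=\frac1{L+1}(Fu-v,\ Kv+u).$$

Write $\mathcal A(L)$ for the class of these maps, with $(F,K)\in\mathcal H(L)$. Each $A\in\mathcal A(L)$ is monotone and $1$-Lipschitz, one value of $A$ costs two evaluations, and

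$$\|u+KFu\|\le(L+1)^2\|A(u,v)\|. \tag{3.1}$$

The class $\mathcal A(L)$ is invariant under $A\mapsto\rho^{-1}A(z+\rho\,\cdot)$ for $z\in Z$ and $\rho>0$.

### 3.1 Coverings

We say that $w$ *$\sigma$-covers* $x$ if

$$\langle Aw,x-w\rangle\ge-\sigma.$$

Whichever points $w$ are used, the part of a ball that they leave uncovered is convex.

Fix $\Lambda\ge2$. For $t>0$, let $\mathcal N(t)$ be the least number of evaluations that suffices for the following task, for every $A\in\mathcal A(L)$ and every ball $B(z,\rho)$: find a finite set $W\subset B(z,\Lambda\rho)$, together with the values of $A$ on $W$, such that every point of $B(z,\rho)$ is $(\rho^2/t)$-covered by some point of $W$. Here $A$ need not have a zero.

**Lemma 3.1.** *Let $\|e\|=1$, $\langle Az,e\rangle=\|Az\|$ and $w=z-2\rho e$. Then*

$$\langle Aw,x-w\rangle\ge\rho\|Az\|-6\rho^2\qquad(x\in B(z,\rho)).$$

*In particular, $\mathcal N(t)\le4$ for $t\le1/6$. If $\|Az\|\ge6\rho$, then $w$ $0$-covers the whole ball.*

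*Proof.* We have $\langle Az,x-w\rangle\ge\rho\|Az\|$, $\|Aw-Az\|\le2\rho$ and $\|x-w\|\le3\rho$. □

**Lemma 3.2.** *Let $b>0$. Suppose that for every $L$ there are $\Lambda$ and $C$ with $\mathcal N(t)\le C(1+t)^b$ for all $t>0$. Then $E$ has rate $1/b$.*

*Proof.* **Step 1: a small residual.** Let $z_0\in Z$ and $R_0\ge\varepsilon>0$. We describe a procedure that uses at most $C(R_0/\varepsilon)^b$ evaluations and returns a point $z\in B(z_0,4R_0)$. If $A$ has a zero in $B(z_0,R_0)$, the output also satisfies

$$\|Az\|\le(1+4^q)\varepsilon. \tag{3.2}$$

Put $R_j=2^{-j}R_0$ and $\varepsilon_j=\varepsilon/(j+1)^2$. Let $m$ be the least index with $R_m\le\varepsilon$. For $j<m$, stage $j$ starts from $z_j$ and produces $z_{j+1}\in B(z_j,2R_j)$. It works with the map

$$A_jx=Ax+\sum_{i=0}^j\varepsilon_iJ_q\Big(\frac{x-z_i}{R_i}\Big).$$

Since $B(z_j,2R_j)\subset B(z_i,4R_i)$ for $i\le j$,

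$$\|A_jx-Ax\|\le4^q\varepsilon\qquad(x\in B(z_j,2R_j)). \tag{3.3}$$

Set $\sigma_j=2^{-q}c_q\varepsilon_jR_j$ and $\rho_j=\gamma R_j/(j+1)^2$. Choose the constant $\gamma\le1/\Lambda$ so small that

$$\big(1+4^q(\Lambda+1)\big)\varepsilon\rho_j\le\sigma_j.$$

A ball of radius $\rho_j$ centred in $B(z_j,R_j)$ can be $\varepsilon\rho_j$-covered for $A$ with $\mathcal N(\rho_j/\varepsilon)$ evaluations. The covering points lie in $B(z_j,2R_j)$. By (3.3), they $\sigma_j$-cover the small ball for $A_j$.

Apply this repeatedly. Each time, take the part of $B(z_j,R_j)$ not yet $\sigma_j$-covered for $A_j$, and centre the next small ball at the point of its closure nearest to $z_j$. By Lemma 2.6, at most $C(j+1)^{2q}$ repetitions cover all of $B(z_j,R_j)$.

Let $W$ be the resulting finite set. Separation in $\mathbb R^W$ gives a probability vector $(\pi_w)$ such that

$$\sum_w\pi_w\langle A_jw,x-w\rangle\ge-\sigma_j\qquad(x\in B(z_j,R_j)). \tag{3.4}$$

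Put $z_{j+1}=\sum_w\pi_ww$. The procedure returns $z_m$, and its cost is at most

$$C\sum_{j<m}(j+1)^{2q}(R_j/\varepsilon)^b\le C(R_0/\varepsilon)^b.$$

To prove (3.2), let $y_{-1}\in B(z_0,R_0)$ be a zero of $A_{-1}=A$, and let $y_j$ be the zero of $A_j$. We show by induction that $\|y_{j-1}-z_j\|\le R_j$. Monotonicity of $A_{j-1}$ gives $\langle J_q(y_j-z_j),y_j-y_{j-1}\rangle\le0$. Hence

$$\|y_j-z_j\|\le\|y_{j-1}-z_j\|\le R_j. \tag{3.5}$$

We may therefore take $x=y_j$ in (3.4). By (2.2) and Jensen's inequality,

$$\sigma_j\ge c_q\varepsilon_jR_j\big(\|z_{j+1}-y_j\|/R_j\big)^q.$$

Thus $\|z_{j+1}-y_j\|\le R_{j+1}$, which completes the induction. Finally, $\|z_m-y_{m-1}\|\le\varepsilon$, and $\|Ay_{m-1}\|\le4^q\varepsilon$ by (3.3). This gives (3.2).

**Step 2: strong convergence.** Let $z^\dagger$ be the zero of $A$ of least norm, so that $\|z^\dagger\|\le R$. Let $y^{(k)}$ be the zero of $A+(R/k)J_q(\cdot/R)$. As in (3.5), $\|y^{(k)}\|\le\|z^\dagger\|$. Hence $Ay^{(k)}\to0$, and every weak cluster point of $(y^{(k)})$ is a zero of $A$ by maximal monotonicity. Uniform convexity now gives $y^{(k)}\to z^\dagger$.

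Run stage $0$ with $z_0=0$, $R_0=R$, $\varepsilon=R/k$, and with $k^{-q}$ in place of $2^{-q}$ in $\sigma_0$. It yields a point $a_k$ with $\|a_k-y^{(k)}\|\le R/k$. Its cost is bounded by a number $n_k$ that does not depend on $A$ or $R$. We have $a_k\to z^\dagger$ and $\|a_k-z^\dagger\|\le3R$.

Given a large budget $N$, choose $k=k(N)\to\infty$ with $n_k\le N/2$. Put $\varepsilon=C'RN^{-1/b}$. Run Step 1 from $a_k$ with each radius $3R2^{-i}\ge\varepsilon$, $i\ge0$, and evaluate $A$ at each output. The costs form a geometric sum, which is at most $N/2$ if $C'$ is large.

Among the outputs satisfying (3.2), return one nearest to $a_k$. One of the radii lies between $\|a_k-z^\dagger\|$ and $2\max\{\|a_k-z^\dagger\|,\varepsilon\}$. So such an output exists, and the returned point is within $8\max\{\|a_k-z^\dagger\|,\varepsilon\}$ of $a_k$. The returned points therefore converge to $z^\dagger$.

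To obtain a single sequence, use successively doubled budgets. Let $u_N$ be the first component of the latest output, with $u_N=0$ before the first output. The rate follows from (3.1). □

### 3.2 The better of the two moduli

The next lemma shows that a bounded number of evaluations covers a whole cylinder. It uses a fixed number of steps of an iteration of the form (1.3), without inertia.

**Lemma 3.3.** *Let $v_0\in E^*$, $u_0=-Kv_0$ and $d=\|Fu_0-v_0\|$. With at most $C$ evaluations one can find a point $w\in B((u_0,v_0),Cd)$ that $8\tau^2$-covers $E\times B(v_0,\tau)$ for every $\tau>0$.*

*Proof.* If $d=0$, take the zero $w=(u_0,v_0)$ of $A$. Otherwise put

$$Gx=F(u_0+x)-v_0,\qquad\eta=\frac1{4L}.$$

Let $x^*$ solve $Gx^*+\eta Jx^*=0$, and put $\mu=\|x^*\|$. Monotonicity gives $\eta\mu\le d$. The Lipschitz bound gives $d\le(L+\eta)\mu$, so $\mu>0$.

For $x\in E$, set $u=u_0+x$, $v=Fu=v_0+Gx$, and $g=u+Kv=x+Kv-Kv_0$. Then

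$$\langle v_0-v,g\rangle\ge-\langle Gx,x\rangle-L\|Gx\|^2,\qquad\|g\|\le\|x\|+L\|Gx\|.$$

At $x=x^*$, the right sides equal $\frac34\eta\mu^2$ and $\frac54\mu$. Since $G$ is $L$-Lipschitz, there is $\xi=\xi(L)\in(0,1)$ such that $\|x-x^*\|\le\xi\mu$ implies

$$\langle v_0-v,g\rangle\ge\tfrac12\eta\mu^2,\qquad\|g\|\le2\mu.$$

For such an $x$, take $w=(u,v)$. Then $\|w-(u_0,v_0)\|\le Cd$ and $Aw=(0,g)/(L+1)$. For $v'\in B(v_0,\tau)$,

$$\langle v'-v,g\rangle\ge\tfrac12\eta\mu^2-2\mu\tau\ge-8L\tau^2.$$

This is the covering assertion.

It remains to find $x$. Iterate

$$x_0=0,\qquad Jx_{k+1}=Jx_k-\lambda(Gx_k+\eta Jx_k),\qquad 0<\lambda\le\frac1{5L}.$$

The iteration commutes with the rescaling $G\mapsto\mu^{-1}G(\mu\,\cdot)$, so we may analyse it with $\mu=1$. Put $V_k=\phi(x^*,x_k)$, so that $V_0=1$. While $V_k\le4$, we have $\|x_k\|\le3$ and $\|Gx_k+\eta Jx_k\|\le5L$. Moreover,

$$2\langle Gx_k+\eta Jx_k,x_k-x^*\rangle\ge2\eta\langle Jx_k-Jx^*,x_k-x^*\rangle\ge\eta V_k.$$

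Let $\omega$ be the modulus of continuity of $J^{-1}$ on $B(0,4)$. Lemma 2.2 gives

$$V_{k+1}\le(1-\lambda\eta)V_k+10L\lambda\,\omega(5L\lambda).$$

For small $\lambda$, induction yields $V_k\le(1-\lambda\eta)^k+10L\eta^{-1}\omega(5L\lambda)\le4$ for all $k$. By Lemma 2.2 again, we can choose $\lambda$ and then $k$, depending only on $E$ and $L$, so that $\|x_k-x^*\|\le\xi$. □

**Theorem 3.4.** *If $E$ or $E^*$ has an equivalent $s$-convex norm, then $E$ has rate $2/s$.*

*Proof.* By Lemma 3.2, it suffices to prove $\mathcal N(t)\le C(1+t)^{s/2}$ for some $\Lambda=\Lambda(L)$. The isometry $(u,v)\mapsto(v,-u)$ transforms $A$ into the map associated with the pair $(K,-F(-\,\cdot))$ on $E^*$. We may therefore assume that $E^*$ is $s$-convex.

Consider a ball $B(z,\rho)$ with $z=(\bar u,\bar v)$. If $\|Az\|\ge6\rho$, use Lemma 3.1.

Otherwise, every $v_0\in B(\bar v,\rho)$ satisfies $\|u_0-\bar u\|+d\le C\rho$, in the notation of Lemma 3.3. The point supplied by that lemma thus lies in $B(z,\Lambda\rho)$ for a suitable $\Lambda$. Whether it covers $(u',v')$ depends only on $v'$.

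Put $\tau=\rho/\sqrt{8t}$. At each step, take the uncovered part of $B(\bar v,\rho)$, and apply Lemma 3.3 at the point of its closure nearest to $\bar v$. By Lemma 2.6 in $E^*$, at most $1+C(\rho/\tau)^s$ steps cover $E\times B(\bar v,\rho)$ with tolerance $\rho^2/t$. □

### 3.3 The upper bound in terms of resonance

We first show that the approximate zeros of any $A\in\mathcal A(L)$ nearly satisfy the cotype inequalities of linear kernels.

**Lemma 3.5.** *For every $n$ and $L$ there is $\delta>0$ with the following property. Let $S:E\to E^*$ and $T:E^*\to E$ be monotone linear maps of norm at most $L$. Suppose that $X\subset E$, $\dim X\le n$ and $\|(I+TS)|_X\|\le\delta$. Then $X\subset\ker(I+T'S')$ for some monotone linear maps $S',T'$ of norm at most $L+1$.*

*Proof.* Below, $o(1)$ refers to $\delta\to0$ with $n$ and $L$ fixed. Write $S_\pm$ and $T_\pm$ for the symmetric and skew parts of $S$ and $T$. For a unit vector $x\in X$,

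$$\langle Sx,x\rangle+\langle Sx,TSx\rangle\le L\delta,$$

and both terms are nonnegative. The Cauchy–Schwarz inequality for $S_+$ and $T_+$ gives $\|S_+x\|+\|T_+Sx\|=o(1)$.

Let $P$ be a projection onto $X$ with $\|P\|\le n$, and put

$$S'=S_-+(I-P)^*S_+(I-P).$$

Then $S'$ is monotone, $\|S'-S\|=o(1)$, and $\langle S'x,x\rangle=0$ on $X$. For small $\delta$ we also have $\|S'x\|\ge\|x\|/(2L)$ on $X$.

Let $Q$ be a projection onto $Y=S'X$ with $\|Q\|\le n$, and put $T''=T_-+(I-Q)^*T_+(I-Q)$. In the same way, $T''$ is monotone, $\|T''-T\|=o(1)$, and $\langle y,T''y\rangle=0$ on $Y$.

Define $V:Y\to E$ by $VS'x=-x-T''S'x$. Then $\|V\|=o(1)$ and $\langle y,Vy\rangle=0$ on $Y$. The formula

$$\langle b,\widetilde Va\rangle=\langle b,VQa\rangle-\langle a,VQb\rangle-\langle Qb,VQa\rangle\qquad(a,b\in E^*)$$

defines a skew extension of $V$ of norm $o(1)$. Take $T'=T''+\widetilde V$. □

**Lemma 3.6.** *Let $r>r(E)$. There is $C$ such that $\kappa_n(X)\le Cn^{1/2-1/r}$ for all $n$ and all $X=\ker(I+TS)$, where $S,T$ are monotone linear maps of norm at most $L+1$.*

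*Proof.* Put $\theta=1/2-1/r>0$. Suppose that for every $m$ there is such a kernel $X_m$ with $\kappa_j(X_m)\ge j^\theta$ for $2\le j\le m$. A free ultraproduct $X$ of these kernels then has $\kappa_j(X)\ge j^\theta$ for all $j\ge2$. So $X$ is infinite-dimensional and $q_X\ge r$. By Lemma 2.3, the spaces $X_m$ contain the $\ell_{q_X}^n$ uniformly. Thus $E$ resonates at $q_X>r(E)$, a contradiction.

Hence there is $m$ such that each kernel satisfies $\kappa_j<j^\theta$ for some $j$ with $2\le j\le m$. Submultiplicativity gives $\kappa_n\le(mn)^\theta$. □

**Lemma 3.7.** *Let $E$ be separable and $r>r(E)$. There is $C_1$ such that for every $n$ there is $\delta\in(0,1]$ with the following property. If $A\in\mathcal A(L)$ and $z_0,\dots,z_n\in B(0,1)$ satisfy $\|Az_i\|\le\delta$, then the differences $d_i=z_i-z_{i-1}$ satisfy*

$$\Big(\frac1n\sum_{i=1}^n\|d_i\|^2\Big)^{1/2}\le C_1n^{-1/r}\Big[1+\Big(\mathbb E\Big\|\sum_{i=1}^n\epsilon_id_i\Big\|^2\Big)^{1/2}\Big]. \tag{3.6}$$

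*Proof.* Let $z$ lie in the convex hull of the $z_i$. Let $e$ be a unit vector norming $Az$, and put $w=z-\sqrt\delta\,e$. Monotonicity gives $\langle Aw,w-z_i\rangle\ge-3\delta$. Taking the convex combination, we get $\langle Aw,e\rangle\le3\sqrt\delta$. Hence

$$\|Az\|\le4\sqrt\delta. \tag{3.7}$$

We now linearize by averaging and differentiating, as in [3, Chapter 7]. Write $z_0=(u_0,v_0)$ and $z_i-z_0=(x_i,y_i)$. The map

$$\widetilde F(u)=n^n\int_{[0,1/n]^n}F\Big(u+\sum_it_ix_i\Big)\,dt$$

is monotone and $L$-Lipschitz. Its directional derivative along $x_i$ equals $n$ times the difference between the averages of the integrand over the faces $t_i=1/n$ and $t_i=0$. This derivative is continuous in $u$. By (3.7), its value at $u_0$ is within $8n(L+1)\sqrt\delta$ of $y_i$.

Let $S$ be the Gâteaux derivative of $\widetilde F$ at a point close enough to $u_0$, as provided by Lemma 2.5. Treat $K$ in the same way to obtain $T$. Then $S$ and $T$ are monotone linear maps of norm at most $L$, and

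$$\|Sx_i-y_i\|,\ \|Ty_i+x_i\|\le9n(L+1)\sqrt\delta. \tag{3.8}$$

Take $C_1=(L+1)C$, with $C$ from Lemma 3.6. Suppose that, for a fixed $n$, (3.6) fails along a sequence $\delta\to0$, and pass to an ultrapower. By (3.8), the resulting vectors and operators satisfy $\mathbf y_i=\mathbf S\mathbf x_i$ and $(I+\mathbf{TS})\mathbf x_i=0$.

The span $X$ of the $\mathbf x_i$ lifts almost isometrically to subspaces of $E$ on which the corresponding maps $I+TS$ are arbitrarily small. Lemmas 3.5 and 3.6 give $\kappa_n(X)\le Cn^{1/2-1/r}$. Moreover,

$$\|\mathbf x\|\le\|(\mathbf x,\mathbf S\mathbf x)\|\le(L+1)\|\mathbf x\|.$$

So the vectors $\mathbf d_i$ satisfy (3.6) even without the term $1$ in the bracket. This contradicts the failure of (3.6) along the sequence. □

A method does not know the set of approximate zeros in advance. It learns about this set by tests whose number does not depend on the required accuracy. The UMD property allows us to apply (3.6) to each path of a martingale separately, even if different paths belong to different maps $A$.

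**Theorem 3.8.** *Let $E$ be a separable UMD space. Then $E$ has rate $2/r$ for every finite $r>r(E)$.*

*Proof.* We show that $\mathcal N(t)\le C(1+t)^{r/2}$ with $\Lambda=2$. By the invariance of $\mathcal A(L)$, it suffices to cover $B(0,1)$ with tolerance $1/t$.

**Step 1: parameters.** Fix $r_1\in(r(E),r)$. Let $C_1$ be given by Lemma 3.7 for $r_1$, and let $\beta$ be the UMD constant of $Z$. Choose $n$ so large that

$$\gamma=4C_1(1+2\beta)n^{-1/r_1}$$

satisfies $\gamma\le1/2$ and $n+1\le\gamma^{-r}$. Let $\delta$ correspond to this $n$ in Lemma 3.7. Call a subset of $Z$ *compatible* if some member of $\mathcal A(L)$ has norm at most $\delta$ at all of its points.

All martingales below are defined on finite probability spaces. We claim that no martingale $(w_0,\dots,w_n)$ in $B(0,1)$ has compatible paths and satisfies $\mathbb E\|w_i-w_{i-1}\|\ge\gamma/2$ for all $i$. Indeed, apply (3.6) to each path, take $L_2$ norms, and use (2.3). This gives

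$$\gamma/2\le C_1n^{-1/r_1}(1+2\beta)=\gamma/4,$$

which is impossible.

**Step 2: the state of the method.** The method keeps two sets. The first is the convex set $U$ of points of $B(0,1)$ not yet $(1/t)$-covered. The second, $\Sigma$, is a set on which the actual map $A$ is known to have norm at most $\delta$. Initially $\Sigma=\emptyset$.

For $k\ge0$, let $D_k$ be the set of means $\mathbb Ew_0$ of martingales $(w_0,\dots,w_k)$ with values in $U$ such that

- $\mathbb E\|w_i-w_{i-1}\|\ge\gamma/2$ for $1\le i\le k$;
- $\Sigma\cup\{w_0,\dots,w_{k-1}\}$ is compatible on every path.

The initial value $w_0$ may be random. Mixing martingales shows that $D_k$ is a convex subset of $U$. It can only decrease when $U$ decreases or $\Sigma$ increases. We have $D_0=U$, and $D_{n+1}=\emptyset$ by Step 1.

Let $D_k'$ be the convex hull of the midpoints of pairs $a,b\in D_k$ with $\|a-b\|\ge\gamma$. We claim that

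$$D_k'\cap\Sigma\subset D_{k+1}. \tag{3.9}$$

Let $x=\sum_j\lambda_j(a_j+b_j)/2$ belong to the left side. Select each of $a_j$ and $b_j$ with probability $\lambda_j/2$, and then run a martingale witnessing that the selected point lies in $D_k$. Call the mixture $(w_0,\dots,w_k)$. Its mean is $x$, and Jensen's inequality gives

$$\mathbb E\|w_0-x\|\ge\sum_j\frac{\lambda_j}2\big(\|a_j-x\|+\|b_j-x\|\big)\ge\frac\gamma2.$$

Since $x\in U\cap\Sigma$, the martingale $(x,w_0,\dots,w_k)$ shows that $x\in D_{k+1}$.

**Step 3: the rounds.** We perform rounds $k=n,n-1,\dots,0$. Round $k$ starts with $D_{k+1}=\emptyset$ and ends with $D_k=\emptyset$. All sets are updated after each operation.

While $D_k'\ne\emptyset$, evaluate $A$ at the point $z$ of least norm in $\overline{D_k'}$.

- If $\|Az\|\le\delta/2$, add $B(z,\delta/2)$ to $\Sigma$. By (3.9), the new $D_k'$ misses this ball.
- If $\|Az\|>\delta/2$, use Lemma 3.1 to $0$-cover $B(z,\delta/12)$. The new $D_k'$ is contained in $U$, so it misses this ball.

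By Lemma 2.6, $D_k'$ is empty after at most $C\delta^{-q}$ such tests. Then $D_k$ has diameter at most $\gamma$.

If $D_k$ is still nonempty, choose $z\in D_k$ and cover $B(z,\gamma)$ with tolerance $1/t$. This costs $\mathcal N(\gamma^2t)$ evaluations. The new $D_k$ lies both in $B(z,\gamma)$ and in the new $U$, so it is empty.

After round $0$ we have $U=\emptyset$, and all covering points lie in $B(0,2)$. Consequently

$$\mathcal N(t)\le(n+1)\mathcal N(\gamma^2t)+M,$$

where $M$ does not depend on $t$. Let $j\ge0$ be least with $\gamma^{2j}t\le1/6$. Iterating and using Lemma 3.1, we obtain

$$\mathcal N(t)\le(4+M)(n+1)^j\le(4+M)\gamma^{-rj}\le C(1+t)^{r/2}.$$

Lemma 3.2 completes the proof. □

### 3.4 Lower bounds

We need a Lipschitz monotone substitute for the rule that selects the first maximal coordinate of a vector. Let $\Delta_n$ be the probability simplex, and put

$$\Theta_n=\big(1+\log(n+1)\big)\log(1+n^2).$$

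**Lemma 3.9.** *For $n\ge2$ there is a monotone map $\Pi:\mathbb R^n\to\Delta_n$ with the following properties.*

(a) $\|\Pi x-\Pi y\|_2\le\|x-y\|_2$ *and* $\|\Pi x-\Pi y\|_1\le\Theta_n\|x-y\|_\infty$.

(b) *If $(\Pi x)_i>0$, then $x_i\ge\max_kx_k-6$.*

(c) *On the set of $x$ with $x_j\ge x_i$ for all $i>j$, the vector $\Pi x$ is supported in $\{1,\dots,j\}$ and depends only on $x_1,\dots,x_j$.*

*Proof.* Put $\nu=\log(1+n^2)\ge1$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$ and $\psi'(y)=2-\nu^{-1}\log(1+n^2y)$. Then $1\le\psi'\le2$. For $\pi\in\Delta_n$, set

$$t_i=\frac1n+\sum_{l>i}\pi_l,\qquad M_i(\pi)=\pi_i+\sum_{k<i}\psi(\pi_k)-\psi'(\pi_i)t_i+\frac{2i}n.$$

For $k<i$ we have $\partial_kM_i=\psi'(\pi_k)=-\partial_iM_k$. So the symmetric part of the Jacobian of $M$ is diagonal, with entries

$$m_i=1+\frac{t_i}{\nu(\pi_i+n^{-2})}\ge\frac{t_{i-1}}{\nu(\pi_i+n^{-2})}.$$

Now $\sum_i\pi_i/t_{i-1}\le\log(t_0/t_n)=\log(n+1)$ and $\sum_in^{-2}/t_{i-1}\le1$. Hence $\sum_i1/m_i\le\Theta_n$. Integration along a segment and the Cauchy–Schwarz inequality give

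$$\langle M(\pi)-M(\pi'),\pi-\pi'\rangle\ge\max\big\{\|\pi-\pi'\|_2^2,\ \Theta_n^{-1}\|\pi-\pi'\|_1^2\big\}. \tag{3.10}$$

Let $\Pi x$ be the unique $\pi\in\Delta_n$ that solves the variational inequality

$$\langle M(\pi)-x,\pi'-\pi\rangle\ge0\qquad(\pi'\in\Delta_n).$$

Equivalently, $\pi$ is supported on the indices that maximize $x_i-M_i(\pi)$. Adding the inequalities for two points $x,y$ and using (3.10) proves monotonicity and (a). The bounds $-2\le M_i\le4$ prove (b).

For (c), suppose that the last index $l$ in the support of $\pi=\Pi x$ exceeds $j$. Then $t_l=1/n$, and

$$M_l(\pi)-M_j(\pi)\ge\psi(\pi_j)-\pi_j-\frac2n+\frac1n+\frac2n>0.$$

So $x_j-M_j(\pi)>x_l-M_l(\pi)$, a contradiction. Thus $\pi$ lies in the face spanned by the first $j$ vertices. It is the unique solution of the variational inequality on that face, which involves only $x_1,\dots,x_j$. □

We also record a source of resonance. On $X=\ell_r^n\times\ell_{r'}^n$, the map $S_0(x,y)=(y,-x)$ is a skew isomorphism onto $X^*$. Suppose that $\iota:X\to E$ and $P:E\to X$ are linear, with $P\iota=I$. Then

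$$S=P^*S_0P,\qquad T=-\iota S_0^{-1}\iota^* \tag{3.11}$$

are skew, and $TS=-\iota P$. Hence $E$ resonates at $r$ whenever it contains uniformly isomorphic, uniformly complemented copies of $\ell_r^n\times\ell_{r'}^n$.

**Theorem 3.10.** *Let $E$ be reflexive.*

(i) *If $E$ resonates at $r$, there are $L_0,c>0$ such that $\varepsilon_N(E,L)\ge cN^{-2/r}/\log^2(N+2)$ for all $N\ge1$ and $L\ge L_0$.*

(ii) *If $E$ is infinite-dimensional and superreflexive, there are $L_0,c>0$ such that $\varepsilon_N(E,L)\ge c/N$ for all $N\ge1$ and $L\ge L_0$.*

*Proof.* (i) Put $n=N+2$. Choose $S,T$ as in Definition 1.1, and $e_1,\dots,e_{n-1}\in\ker(I+TS)$ with

$$\|a\|_r\le\Big\|\sum a_ie_i\Big\|\le\Gamma\|a\|_r.$$

By the Hahn–Banach theorem there are biorthogonal functionals $f_i\in E^*$ with $\|f_i\|\le1$.

Let $(h_i)$ be a signed permutation of $(f_i)$, to be chosen below, and let $(e_i')$ be the same signed permutation of $(e_i)$. Put $\tau^{-1}=14\Gamma(1+\Gamma)n^{1/r}$, and define

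$$x(u)=\Big(\frac{h_1(u)}\tau,\dots,\frac{h_{n-1}(u)}\tau,-7\Big),\qquad Hu=\frac\tau{\Theta_n}\sum_{i<n}\big(\Pi x(u)\big)_ih_i.$$

By Lemma 3.9, $H$ is monotone and $1$-Lipschitz. Take $F=S+H$ and $K=T$.

Let $u^*=-14\tau\sum_ie_i'$ and $v^*=Su^*$. Then $x(u^*)=(-14,\dots,-14,-7)$, so $Hu^*=0$ by (b). Thus $u^*$ solves (1.1). The choice of $\tau$ gives $(F,K)\in\mathcal H(\Gamma+1,1)$.

Now fix a method. By adding unused evaluations, we may assume that it evaluates $F$ at exactly $N$ points $u_1,\dots,u_N$; evaluations of $K$ are answered by the fixed map $T$. Call its output $u_{N+1}$.

When $u_j$ is presented, choose $h_j$ to maximize $h(u_j)$ among the functionals $h=\pm f_i$ with $i$ not yet used. Whatever the later choices are, $x_j(u_j)\ge0$ and $x_j(u_j)\ge x_i(u_j)$ for all $i>j$. By (c), $Hu_j$ is determined by $h_1,\dots,h_j$. All answers are therefore consistent with the final pair $(F,K)$.

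At the output $u=u_{N+1}$, property (b) gives $(\Pi x(u))_n=0$. Hence

$$\langle Hu,u^*\rangle=-14\tau^2/\Theta_n. \tag{3.12}$$

Since $Tv^*=-u^*$, the nonnegative numbers $\langle Su^*,u^*\rangle$ and $\langle v^*,Tv^*\rangle$ have sum zero. So both vanish, and the symmetric parts of $S$ and $T$ annihilate $u^*$ and $v^*$ respectively. That is, $S^*u^*=-v^*$ and $T^*v^*=u^*$. It follows that

$$\langle v^*,u+KFu\rangle=\langle v^*,u\rangle+\langle Su+Hu,u^*\rangle=\langle Hu,u^*\rangle.$$

As $\|v^*\|\le1$, the residual is at least $14\tau^2/\Theta_n$.

(ii) Use Lemma 2.4 and (3.11) with $r=2$, normalized so that $\|P\|\le1$. Let the $e_i$ be the images under $\iota$ of unit basis vectors, and let the $f_i$ be the corresponding coordinates of $P$. The map $u\mapsto(f_i(u))$ has norm at most $1$ from $E$ to $\ell_2^{n-1}$. By the first estimate in (a), the proof above works with $\Theta_n$ replaced by $1$. □

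We can now answer the question of the introduction.

**Theorem 3.11.** *Let $E$ be an infinite-dimensional separable UMD space. Then (1.4) holds. Every positive exponent below $2/r(E)$ is attained by a strongly convergent method.*

*Proof.* The space $E$ has finite cotype, so $r(E)<\infty$. Theorem 3.8 gives every positive exponent below $2/r(E)$.

By Lemma 2.4 and (3.11), $E$ resonates at $2$. So if $a>2/r(E)$, then $E$ resonates at some $r$ with $2/r<a$. By Theorem 3.10(i), $\varepsilon_N(E,L)$ is not $O(N^{-a})$ for large $L$. □

**Remark 1.** The construction of $H$ uses only a copy of $\ell_r^{n-1}$. By (3.12), a method for general Lipschitz monotone equations, on a space containing the $\ell_r^n$ uniformly, cannot guarantee an exponent above $2/r$. This is the limitation of the product-space approach mentioned in the introduction.

**Remark 2.** Some lower bound on $L$ is needed in Theorem 3.10. If the product of the two Lipschitz constants is less than $1$, the Picard iteration $u\mapsto-KFu$ converges geometrically.

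## 4 Applications

### 4.1 Hammerstein integral equations in $L_p$

**Theorem 4.1.** *Let $1<p<\infty$. Let $E$ be an infinite-dimensional space $L_p$, a Sobolev space $W^{k,p}$, or the Schatten class $S_p$. Then $E$ has rate $1$. For all sufficiently large $L$, $\varepsilon_N(E,L)$ is of exact order $1/N$.*

*Proof.* If $p\le2$, then $E$ is $2$-convex, and if $p\ge2$, then $E^*$ is $2$-convex. For Schatten classes see [27]. Apply Theorems 3.4 and 3.10(ii). □

**Remark 3.** For $E=L_p(\Omega;\mathbb R^d)$, the upper bound needs only that $F$ and $K$ be continuous and monotone, and $L$-Lipschitz on the balls of radius $14R$ about the origin. Indeed, no renorming is needed in this space. Enlarge $\Lambda$ so that all auxiliary points in the proof of Theorem 3.4 lie within $\Lambda\rho$ of the corresponding component of $z$. In Lemma 3.2 we have $\|a_k\|\le2R$, and each run stays within $12R$ of $a_k$. So the Lipschitz bound is used only on the stated balls.

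For example, let $\Omega$ be a bounded domain and $p\ge2$. Consider the system

$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=h(x),\qquad u,h\in L_p(\Omega;\mathbb R^d).$$

Assume that the matrix kernel $k\in L_p(\Omega\times\Omega)$ defines a monotone operator. Assume also that $f$ is a Carathéodory function, monotone in its second variable, with $f(\cdot,0)\in L_{p'}$ and

$$|f(y,a)-f(y,b)|\le C(1+|a|+|b|)^{p-2}|a-b|.$$

By Hölder's inequality, the Nemytskii operator $F$ is Lipschitz on bounded sets. The map $Kv=\int_\Omega k(\cdot,y)v(y)\,dy-h$ is Lipschitz. If the system is solvable and the bounds $R$ and $L$ are known, we obtain strong convergence with residual $O(1/N)$ in $L_p$.

### 4.2 Systems with different exponents

**Theorem 4.2.** *Let $E=L_{p_1}\times\dots\times L_{p_m}$, where $1<p_i<\infty$ and each factor is separable and infinite-dimensional. Then*

$$r(E)=\max\big(\{2\}\cup\{p_i:\ 1/p_i+1/p_j=1\text{ for some }j\}\big).$$

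*Hence the exponent (1.4) is less than $1$ exactly when two of the $p_i$ are conjugate and different from $2$.*

*Proof.* If $p_i=r>2$ and $p_j=r'$, then $\ell_r\times\ell_{r'}$ is complemented in $E$. So $E$ resonates at $r$ by (3.11).

Conversely, suppose that $E$ resonates at $r>2$. Then $r<\infty$, because $E$ has finite cotype. On $\ker(I+TS)$ the map $S$ is bounded below by $1/\Gamma$. So both $E$ and $E^*$ contain the $\ell_r^n$ uniformly.

It follows that $\ell_r$ embeds into an ultrapower of $E$, which is again a product of $L_{p_i}$-spaces [14]. A finite sum of strictly singular operators is strictly singular. Hence some coordinate projection is an isomorphism on an infinite-dimensional closed subspace of this copy of $\ell_r$. That subspace contains a further copy of $\ell_r$, so $\ell_r$ embeds into an $L_{p_i}$-space.

For $p_i\le2$ this contradicts cotype $2$. For $p_i>2$, the theorem of Kadec and Pełczyński [16] forces $r\in\{2,p_i\}$. Thus $r=p_i$. The same argument for $E^*$ gives $r=p_j'$ for some $j$. □

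## 5 Illustration

Table 1 compares two exponents. The first is the ceiling from Remark 1 for a theory that treats (1.2) as an arbitrary Lipschitz monotone map. The second is the Hammerstein exponent (1.4), computed by Theorem 4.2. The space $L_5$ is the one used for the Hammerstein experiment in [6].

**Table 1.** Convergence exponents

| Space $E$ | Ceiling for general maps on $E\times E^*$ | Hammerstein exponent |
|---|---|---|
| $L_2$ | $1$ | $1$ |
| $L_5$ or $L_{5/4}$ | $2/5$ | $1$ |
| $L_5\times L_{5/4}$ | $2/5$ | $2/5$ |
| $L_5\times L_{6/5}$ | $1/3$ | $1$ |
| $L_5\times L_3\times L_{3/2}$ | $2/5$ | $2/3$ |

In the fourth row, Theorem 3.4 gives only $2/5$. Moving from the third row to the fourth leaves the power type of $E$ unchanged and makes that of $E^*$ worse, yet the exponent rises to $1$. Thus the convexity bound of Theorem 3.4 is not sharp in general, and the resonance argument is needed.

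## 6 Conclusions

Solvable Hammerstein equations with Lipschitz monotone maps admit a strongly convergent, resolvent-free method with residual $O(1/N)$ in every $L_p$, $1<p<\infty$. For large Lipschitz bounds, no deterministic method improves this order in infinite dimensions, with or without inertia. In infinite-dimensional separable UMD spaces, the optimal exponent is $2/r(E)$ and is determined by linear Hammerstein equations alone.

These results count evaluations of $F$ and $K$. The other operations in Theorem 3.4 are duality maps, projections onto intersections of a ball with half-spaces, and finite-dimensional convex problems. The strategy in Theorem 3.8 is not claimed to be computationally efficient. We have not determined the sharp dependence on $L$, or whether the endpoint exponent $2/r(E)$ is always attained.

## References

1. Alber, Ya., Ryazantseva, I.: Nonlinear Ill Posed Problems of Monotone Type. Springer (2006)
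2. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)
3. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc. (2000)
4. Brezis, H., Browder, F.E.: Nonlinear integral equations and systems of Hammerstein type. Adv. Math. **18**, 115–147 (1975)
5. Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
6. Chidume, C.E., Adamu, A., Nnakwe, M.O.: Strong convergence of an inertial algorithm for maximal monotone inclusions with applications. Fixed Point Theory Appl. (2020)
7. Chidume, C.E., Idu, K.O.: Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems. Fixed Point Theory Appl. (2016)
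8. Chidume, C.E., Zegeye, H.: Approximation of solutions of nonlinear equations of Hammerstein type in Hilbert space. Proc. Am. Math. Soc. **133**, 851–858 (2005)
9. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman (1993)
10. Figiel, T.: On the moduli of convexity and smoothness. Studia Math. **56**, 121–155 (1976)
11. Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. **33**, 155–171 (1979)
12. Foster, D.J., Rakhlin, A., Sridharan, K.: ZigZag: a new approach to adaptive online learning. Proc. COLT (2017)
13. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
14. Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)
15. Hytönen, T., van Neerven, J., Veraar, M., Weis, L.: Analysis in Banach Spaces, vol. I. Springer (2016)
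16. Kadec, M.I., Pełczyński, A.: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Studia Math. **21**, 161–176 (1962)
17. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
18. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
19. Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, 45–90 (1976)
20. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
21. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
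22. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
23. Pelleriti, N., Shiran, M., Martínez-Rubio, D., Zimmer, M., Pokutta, S.: Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122 (2026)
24. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
25. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math. **115**, 375–392 (1982)
26. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
27. Tomczak-Jaegermann, N.: The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. Studia Math. **50**, 163–182 (1974)
28. Uba, M.O., Uzochukwu, M.I., Onyido, M.A.: Algorithm for approximating solutions of Hammerstein integral equations with maximal monotone operators. Indian J. Pure Appl. Math. **48**, 391–410 (2017)
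29. Vyas, A., Bullins, B.: Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491 (2026)
30. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
31. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. Proc. ICML (2021)
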